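# Long-horizon efficient frontiers under convex dollar constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least variance with which a given expected excess gain can be earned over a long horizon, when the dollar amounts held in stocks are confined to a closed, convex set containing the origin. For a constant interest rate and bounded random market parameters satisfying an ergodicity condition, we determine the exponential rate at which this variance decays. The rate, assumed positive, is given in terms of the interest rate and of Rényi divergence rates attached to the tangent and recession cones of the set. For constant parameters it solves a quadratic equation, and at zero interest any bound on all the positions halves it. We obtain finer results for constant parameters and polyhedral sets whose two cones offer different Sharpe ratios. With positive interest, the frontier is asymptotic to a power curve with an explicit exponent $p>2$, and the early exposure of the efficient portfolio is divided by $p-1$, however generous the limits. With zero interest there is a phase transition, and we describe both phases.

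*Keywords:* Mean-variance portfolio selection; position limits; recession cone; Rényi divergence; turnpike

*2020 Mathematics Subject Classification:* Primary 91G10; 93E20

## 1. Introduction

This paper concerns an investor who trades continuously up to a distant horizon $T$, and whose dollar holdings in the stocks must stay in a closed, convex set $K$ containing the origin. Let $v_T(m)$ be the least variance of final wealth among portfolios which beat the bond by $m$ on average. Labbé and Heunis [10] proved by conjugate duality that this minimum is attained, for any such $K$ and random market parameters, when $m$ is interior to the attainable range. They also computed it when $K$ is a cone and the parameters are nonrandom. For constant parameters their formula reads
$$v_T(m)=\frac{m^2}{e^{\rho^2T}-1},\tag{1.1}$$
where $\rho$ is the best instantaneous Sharpe ratio in the cone. Their model also admits limits on the dollar amounts invested, and these are not conical. We ask what such limits do to (1.1) when $T$ is large.

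One might expect them to do nothing. For fixed $m$ and an interest rate $r>0$, the investor behind (1.1) starts with a position of order $e^{-rT}$, far inside any limit. In fact, the limits can change the decay rate, the shape of the frontier, and the initial portfolio.

Suppose first that the parameters are constant. Let $\rho_0>0$ and $\rho_\infty$ be the best Sharpe ratios in the tangent cone of $K$ at the origin and in the recession cone of $K$. We show that $T^{-1}\log v_T(m)\to-\lambda$, where $\lambda$ is the larger root of
$$\big(\lambda-\tfrac12\rho_0^2\big)\big(\lambda-\rho_\infty^2+r\big)=\tfrac12 r\rho_0^2.\tag{1.2}$$
For $r=0$ this gives $\lambda=\max\{\rho_0^2/2,\rho_\infty^2\}$. Equation (1.2) is a special case of Proposition 5.1, which allows random parameters subject to an ergodicity condition (Condition 3.1).

If, in addition, $K$ is a polyhedron, $\rho_\infty<\rho_0$, and $r>0$, then
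$$v_T(m)\sim\kappa\,m^{p}e^{-\lambda T},\qquad p=2+\frac{\lambda-\rho_\infty^2}{r}>2,$$
with $\kappa>0$ independent of $m$. Thus the limiting frontier is not a parabola. Over any fixed initial period the efficient portfolio converges, after scaling, to the feedback rule for the tangent cone with its multiplier divided by $p-1$. For $r=0$, a power law persists for small targets when $2\rho_\infty^2>\rho_0^2$, and otherwise a correction of order $\sqrt{T\log T}$ appears in the exponent. These are Propositions 6.1–6.3.

The explicit frontiers known to us concern conical portfolio constraints: see Li *et al.* [13], Hu and Zhou [9], Czichowsky and Schweizer [3], and, with bankruptcy prohibited, Li and Xu [11]. These works use the homogeneity of the constraint, which a dollar limit destroys. For general convex sets, Li and Zheng [12] added to [10] a characterization of optimality by forward–backward equations. We know of no earlier long-horizon analysis of the frontier for such sets. Exponentially small failure probabilities over long horizons, without position limits, were studied by Föllmer and Schachermayer [5] and by Du and Neufeld [4]. In turnpike theorems such as those of Guasoni *et al.* [7], the limiting risk aversion comes from the utility function. Here it is created by the constraint.

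Several of our tools are borrowed. Condition 3.1 is an approximate form of the ergodic equations used for power utility by Guasoni and Robertson [8] and by Liang and Zariphopoulou [14]. Exponents defined by quadratic equations in the interest rate and the Sharpe ratio occur in Young [15] and in Bian and Zheng [1]. Constant dollar holdings are paired with exponential supermartingales in Gaier *et al.* [6].

Sections 2–4 set out the market, the ergodicity condition, and the problem. In Section 5 we find the decay rate, and in Section 6 we derive the finer asymptotics.

## 2. Market model

Let $W$ be an $\mathbb R^N$-valued standard Brownian motion on $[0,\infty)$, with augmented filtration $\{\mathcal F_t\}$. The market is that of [10], with a constant interest rate.

**Condition 2.1.** *The interest rate $r\ge0$ is constant. The market price of risk $\theta$ and the $N\times N$ volatility matrix $\sigma$ are progressively measurable, and $\theta$, $\sigma$, and $\sigma^{-1}$ are uniformly bounded on $\Omega\times[0,\infty)$. The set $K\subset\mathbb R^N$ is closed and convex, with $0\in K$.*

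This condition is in force throughout. Put $dR=\theta\,dt+dW$. Let $\mathcal A_T$ be the set of progressively measurable, $K$-valued processes $\pi$ with $\mathrm E\int_0^T\|\pi\|^2dt<\infty$. The wealth generated by $\pi\in\mathcal A_T$ satisfies
$$dX^\pi=rX^\pi\,dt+\pi^\top\sigma\,dR,\qquad X^\pi(0)=x_0.$$

The *tangent cone* and the *recession cone* of $K$ are
$$K_0:=\operatorname{cl}\bigcup_{n\ge1}nK,\qquad K_\infty:=\bigcap_{n\ge1}n^{-1}K,$$
so that $K_\infty\subset K\subset K_0$. For a closed, convex cone $\Gamma$, let $\Pi_\Gamma$ be the projection onto $\sigma^\top(t)\Gamma$. We abbreviate $\Pi_{K_0}$ and $\Pi_{K_\infty}$ to $\Pi_0$ and $\Pi_\infty$. Recall that $z-\Pi_\Gamma z$ is the projection of $z$ onto the polar cone. In particular,
$$k^\top z\le k^\top\Pi_\Gamma z\quad(k\in\sigma^\top\Gamma),\qquad z^\top\Pi_\Gamma z=\|\Pi_\Gamma z\|^2.\tag{2.1}$$

**Lemma 2.1.** *Let $z$ be a bounded, progressively measurable, $\mathbb R^N$-valued process, and let $\varepsilon>0$.*

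(i) *There is a constant $B\ge1$ such that $u^\top z\le(\|\Pi_\infty z\|+\varepsilon)\|u\|+B$ for all $u\in\sigma^\top K$.*

(ii) *If $z\in\sigma^\top K_0$, there are an integer $n\geq1$ and a progressively measurable $k$ such that $\|k-z\|\le\varepsilon$ and $sk\in\sigma^\top K$ for all $s\in[0,1/n]$.*

*Proof.* If $\pi_j\in K$ and $\|\pi_j\|\to\infty$, every limit point of $\pi_j/\|\pi_j\|$ lies in $K_\infty$. Hence, for each $\varepsilon_1>0$ there is a $B_1$ such that every $\pi\in K$ can be written as $\pi_1+\pi_2$, with $\pi_1\in K_\infty$ and $\|\pi_2\|\le\varepsilon_1\|\pi\|+B_1$. By (2.1),
$$\pi^\top\sigma z\le\|\sigma^\top\pi\|\,\|\Pi_\infty z\|+2\|z\|\,\|\sigma^\top\pi_2\|,$$
and (i) follows from the bounds on $z$, $\sigma$, and $\sigma^{-1}$.

The sets $nK$ increase, so Dini's theorem shows that $\operatorname{dist}(\cdot,nK)\to0$ uniformly on compact subsets of $K_0$. For (ii), take $n$ large and let $k$ be $\sigma^\top$ times the projection of $[\sigma^\top]^{-1}z$ onto $nK$. ∎

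## 3. A class of bounded Itô processes

Let $\mathcal H$ be the set of Itô processes $dh=\dot h\,dt+\zeta^\top dW$ for which $h$ and $\zeta$ are uniformly bounded on $\Omega\times[0,\infty)$. For $h\in\mathcal H$, a closed, convex cone $\Gamma$, and $q\in[1,2]$, put
$$\ell_{\Gamma,q}[h]:=\tfrac q2\|\Pi_\Gamma(\theta+\zeta)\|^2-\tfrac12\|\zeta\|^2-\dot h.$$

**Condition 3.1.** *For $(\Gamma,q)=(K_\infty,2)$, and for $(\Gamma,q)=(K_0,q)$ with each $q\in[1,2]$, there is a constant $\Lambda_\Gamma(q)$ with the following property. For every $\varepsilon>0$, some $h\in\mathcal H$ satisfies $|\ell_{\Gamma,q}[h]-\Lambda_\Gamma(q)|\le\varepsilon$ a.e.*

We call such an $h$ an *$\varepsilon$-corrector*, and write $\Lambda_0(q):=\Lambda_{K_0}(q)$ and $\Lambda_\infty:=\Lambda_{K_\infty}(2)$. Some averaging hypothesis is needed even for cones, since a nonrandom $\|\theta(t)\|^2$ need not have a time average.

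These constants are divergence rates. Let $\mathcal N_\Gamma$ be the set of bounded, progressively measurable $\gamma$ such that $\theta+\gamma$ lies in the polar cone of $\sigma^\top\Gamma$. Let $Z^\gamma$ be the stochastic exponential of $\int\gamma^\top dW$. Under the measure with density $Z^\gamma(T)$, the discounted gains from $\Gamma$-valued portfolios have nonpositive drift. The Rényi divergences of this measure from $\mathrm P$ are
$$I_q(\gamma,T):=\frac{\log \mathrm E[Z^\gamma(T)^q]}{q-1}\quad(q>1),\qquad I_1(\gamma,T):=\mathrm E[Z^\gamma(T)\log Z^\gamma(T)].$$

**Lemma 3.1.** *Assume Condition 3.1. For each of its pairs $(\Gamma,q)$,*
$$\Lambda_\Gamma(q)=\lim_{T\to\infty}\frac1T\inf_{\gamma\in\mathcal N_\Gamma}I_q(\gamma,T).$$
*The function $\Lambda_0$ is nonnegative, nondecreasing, and continuous on $[1,2]$, and $0\le\Lambda_\infty\le\Lambda_0(2)$.*

*Proof.* Take $h\in\mathcal H$ and $\gamma\in\mathcal N_\Gamma$, and put
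$$a:=\tfrac q2\|\gamma-\zeta\|^2-\tfrac12\|\zeta\|^2-\dot h.$$
The distance from $\theta+\zeta$ to the polar cone is $\|\Pi_\Gamma(\theta+\zeta)\|$. Therefore $a\ge\ell_{\Gamma,q}[h]$, with equality for $\gamma=\zeta-\Pi_\Gamma(\theta+\zeta)\in\mathcal N_\Gamma$.

For $q>1$, Itô's formula shows that $(Z^\gamma)^q\exp\{-(q-1)(h+\int_0^\cdot a\,dt)\}$ is a martingale. For $q=1$, the process $\log Z^\gamma-h-\int_0^\cdot a\,dt$ is a martingale under the measure with density $Z^\gamma(T)$. In both cases,
$$|\ell_{\Gamma,q}[h]-\Lambda|\le\varepsilon\ \text{ a.e.}\quad\Longrightarrow\quad\Big|\inf_{\gamma}I_q(\gamma,T)-\Lambda T\Big|\le\varepsilon T+2\|h\|_\infty.\tag{3.1}$$
This proves the limit formula. The inequalities follow because $I_q$ is nonnegative and nondecreasing in $q$, and $\mathcal N_{K_0}\subset\mathcal N_{K_\infty}$.

Finally, if $h$ is an $\varepsilon$-corrector for $(K_0,q)$, then $|\ell_{K_0,q_1}[h]-\Lambda_0(q)|\le\varepsilon+C_h|q_1-q|$. By (3.1), the same bound holds for $|\Lambda_0(q_1)-\Lambda_0(q)|$, which gives continuity. ∎

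**Example 3.1.** If $\theta$ and $\sigma$ are constant, Condition 3.1 holds for every $K$ with $h=0$. Writing $\rho_0:=\|\Pi_0\theta\|$ and $\rho_\infty:=\|\Pi_\infty\theta\|$, we get
$$\Lambda_0(q)=\tfrac q2\rho_0^2,\qquad\Lambda_\infty=\rho_\infty^2.$$
The condition also holds for nonrandom parameters with a common period. In that case $\Lambda_\Gamma(q)$ is the mean of $\frac q2\|\Pi_\Gamma\theta\|^2$, and $h$ is the integral of the deviation from this mean.

**Example 3.2.** Let $\theta$ and $\sigma$ be smooth functions of a factor $F$ on a torus, where $dF=\beta(F)\,dt+\eta(F)\,dW$. Suppose that $\beta$ and $\eta$ are smooth and that $\eta\eta^\top$ is positive definite, and let $\mathcal L$ be the generator. For $h=f(F)$ we have $\ell_{\Gamma,q}[h]=H(F,\nabla f)-\mathcal Lf$, where
$$H(x,z):=\tfrac q2\|\Pi_\Gamma(\theta+\eta^\top z)\|^2-\tfrac12\|\eta^\top z\|^2$$
is locally Lipschitz. Condition 3.1 holds in each of the following cases.

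(a) *Untraded factor:* $\eta\sigma^\top\pi=0$ for all $\pi\in K$. Then $\Pi_\Gamma(\theta+\eta^\top z)=\Pi_\Gamma\theta$. Take for $e^f$ the positive principal eigenfunction of $\mathcal L-\frac q2\|\Pi_\Gamma\theta\|^2$. Its eigenvalue is $-\Lambda_\Gamma(q)$.

(b) *Bounded positions:* $K$ is a bounded neighbourhood of the origin. Then $\Lambda_\infty=0$ and $\Pi_0$ is the identity. For $q>1$, take for $e^{-(q-1)f}$ the principal eigenfunction of
$$\mathcal L-q(\eta\theta)^\top\nabla+\tfrac12q(q-1)\|\theta\|^2.$$
Its eigenvalue is $(q-1)\Lambda_0(q)$. For $q=1$, solve the Poisson equation $(\mathcal L-(\eta\theta)^\top\nabla)f=\frac12\|\theta\|^2-\Lambda_0(1)$. Thus $\Lambda_0(1)$ is the mean of $\frac12\|\theta\|^2$ under the *risk-neutral* invariant law of $F$.

(c) *Fast factor:* $K$ and the correlations are arbitrary, and $(\beta,\eta)$ is replaced by $(n^2\beta,n\eta)$ with $n$ large. With $h=n^{-2}f(F)$, and the original $\mathcal L$ and $H$, we must solve $\mathcal Lf+\Lambda=H(\cdot,\nabla f/n)$. The linear equation $\mathcal Lf+\Lambda=g$ determines $\Lambda$ and $\nabla f$, with $\|\nabla f\|_\infty\le C\|g\|_\infty$. For $\|z\|\le1$, the function $H$ and its Lipschitz constant in $z$ are bounded by some $C_1$, uniformly in $q$ and $\Gamma$. If $n>CC_1$, the map which sends a continuous vector field $z$ to $\nabla f$, with $g=H(\cdot,z/n)$, is a contraction on the ball of radius $CC_1$. Its fixed point gives a $C^2$ solution, by elliptic regularity.

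## 4. The optimization problem

For $m>0$, the efficient frontier is
$$v_T(m):=\inf\{\operatorname{var}X^\pi(T):\ \pi\in\mathcal A_T,\ \mathrm E[X^\pi(T)]=x_0e^{rT}+m\},$$
with $\inf\varnothing=\infty$. A minimizer is called *efficient*. It is convenient to measure positions in dollars of time $T$. Given $\pi\in\mathcal A_T$ and $y\in\mathbb R$, define the *exposure* and the *deficit* by
$$U(t):=e^{r(T-t)}\sigma^\top(t)\pi(t),\qquad D(t):=y-\int_0^tU^\top dR.$$
Then $D(T)=x_0e^{rT}+y-X^\pi(T)$. Put
$$V_T(y):=\inf_{\pi\in\mathcal A_T}\mathrm E[(D(T)^+)^2].$$

**Lemma 4.1.** *Let $0<m<y$. Then $V_T(m)\le v_T(m)$. If $V_T(y)<(y-m)^2$, then $v_T(m)\le V_T(y)$, and an efficient portfolio for $m$ exists.*

*Proof.* The first claim is immediate. Closing all positions when $D$ reaches zero shows that $V_T(y)=\inf\mathrm E[D(T)^2]$. If $\mathrm E[D(T)^2]<(y-m)^2$, then the mean excess gain $m_1=y-\mathrm E[D(T)]$ exceeds $m$. The portfolio $(m/m_1)\pi$ is admissible, has mean excess gain $m$, and has variance at most $\mathrm E[D(T)^2]$.

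Moreover, $m$ is interior to the interval of attainable mean excess gains, since that interval contains $0$ and $m_1$. This is the hypothesis under which [10, Proposition 6.1] provides a minimizer. ∎

**Remark 4.1.** We apply Itô's formula to convex functions with a locally Lipschitz derivative, as the Itô–Tanaka formula permits. Since $\mathrm E[\sup_{t\le T}D(t)^2]<\infty$, a local submartingale dominated by a multiple of $1+\sup_{t\le T}D(t)^2$ is a submartingale.

## 5. The rate of decay

Throughout this section we assume Condition 3.1. Write $p':=p/(p-1)$ and define
$$\lambda:=\inf_{p\ge2}\ \max\{\Lambda_0(p'),\ \Lambda_\infty+r(p-2)\}.\tag{5.1}$$
By Lemma 3.1,
$$\lambda=\max\{\Lambda_0(1),\Lambda_\infty\}\qquad\text{if }r=0.$$
If $r>0$, there is a unique $\bar p\ge2$ for which the two terms in (5.1) agree, and
$$\lambda=\Lambda_0(\bar p')=\Lambda_\infty+r(\bar p-2).\tag{5.2}$$

We use the following calculation repeatedly. For $h\in\mathcal H$, $c\in\mathbb R$, and $p\ge2$, put $M:=e^{ct+h}(D^+)^p$. Its drift vanishes on $\{D\le0\}$. On $\{D>0\}$ the drift is
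$$M\big\{c+\dot h+\tfrac12\|\zeta\|^2-p\,k^\top(\theta+\zeta)+\tfrac12p(p-1)\|k\|^2\big\},\qquad k:=U/D.\tag{5.3}$$
By (2.1), the minimum of the expression in braces over $k\in\sigma^\top\Gamma$ is $c-\ell_{\Gamma,p'}[h]$. It is attained at $k=\Pi_\Gamma(\theta+\zeta)/(p-1)$.

Below, $C$ denotes a positive constant which may change from line to line but does not depend on $T$, $y$, or $\pi$.

### 5.1. A lower bound

The idea is to compare $K$ with its tangent cone until the deficit is large relative to the permitted positions, and with its recession cone afterwards.

**Lemma 5.1.** *Let $p\ge2$ and $\varepsilon>0$. For all $T>0$ and $0<y\le(1+T)e^{rT}$,*
$$V_T(y)\ge C^{-1}(1+T)^{2-p}\,y^p\exp\big(-T\,[\max\{\Lambda_0(p'),\Lambda_\infty+r(p-2)\}+2\varepsilon]\big).$$

*Proof. Step I.* Let $h$ be an $\varepsilon$-corrector for $(K_\infty,2)$. By Lemma 2.1(i), there are a constant $B\ge1$ and a process $\varrho\ge0$ such that, for every portfolio,
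$$\varrho^2\le\|\Pi_\infty(\theta+\zeta)\|^2+\varepsilon,\qquad U^\top(\theta+\zeta)\le\varrho\|U\|+Be^{r(T-t)}.$$
Put $\tilde D(t):=D(t)-B\int_t^Te^{r(T-s)}ds$ and $c_1:=\Lambda_\infty+2\varepsilon$. On $\{\tilde D>0\}$, the drift of $e^{c_1t+h}(\tilde D^+)^2$ is $e^{c_1t+h}$ times
$$\big(c_1+\dot h+\tfrac12\|\zeta\|^2\big)\tilde D^2+2\tilde D\big[Be^{r(T-t)}-U^\top(\theta+\zeta)\big]+\|U\|^2.$$
This is at least $(c_1-\ell_{K_\infty,2}[h]-\varepsilon)\tilde D^2\ge0$. The process is therefore a submartingale. For every stopping time $\tau\le T$, we obtain
$$(\tilde D(\tau)^+)^2\le Ce^{c_1(T-\tau)}\,\mathrm E[(D(T)^+)^2\mid\mathcal F_\tau].\tag{5.4}$$

*Step II.* Put
$$b(t):=2B(1+T)e^{r(T-t)},\qquad\tau:=\inf\{t:D(t)\ge b(t)\}\wedge T.$$
Then $D(\tau)\le b(\tau)$ and $D(\tau)^+\le2\tilde D(\tau)^+$. Let $h_0$ be an $\varepsilon$-corrector for $(K_0,p')$, and put $c_0:=\Lambda_0(p')+\varepsilon$. By (5.3), the process $e^{c_0t+h_0}(D^+)^p$, stopped at $\tau$, is a bounded submartingale. Together with (5.4), this gives
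$$\begin{aligned}
y^p&\le C\,\mathrm E\big[e^{c_0\tau}b(\tau)^{p-2}(\tilde D(\tau)^+)^2\big]\\
&\le C(1+T)^{p-2}\,\mathrm E\big[e^{c_0\tau+(c_1+r(p-2))(T-\tau)}(D(T)^+)^2\big].
\end{aligned}$$
The last exponent is at most $T\max\{c_0,c_1+r(p-2)\}$, and the result follows. ∎

### 5.2. Construction of portfolios

**Lemma 5.2.** *Let $\varepsilon>0$. For all $T>0$ and $y>0$,*
$$V_T(y)\le C(1+y)^{\bar p}e^{-(\lambda-2\varepsilon)T}\qquad\text{if }r>0.$$
*If $r=0$, then $V_T(y)\le C_y\,e^{-(\lambda-2\varepsilon)T}$, where $C_y$ does not depend on $T$.*

*Proof.* Let $h_\infty$ be an $\varepsilon$-corrector for $(K_\infty,2)$, with integrand $\zeta_\infty$, and put $k_\infty:=\Pi_\infty(\theta+\zeta_\infty)$. The exposure $U=Dk_\infty$ is permitted at any positive deficit. While it is used, $e^{(\Lambda_\infty-\varepsilon)t+h_\infty}D^2$ is a supermartingale, by (5.3).

Suppose that $r>0$, and write $p=\bar p$. Let $h_0$ be an $\varepsilon$-corrector for $(K_0,p')$, with integrand $\zeta_0$. Apply Lemma 2.1(ii) to $\Pi_0(\theta+\zeta_0)/(p-1)$. We obtain an integer $n$ and a bounded $k_0\in n\sigma^\top K$ at which the braces in (5.3) are within $\varepsilon$ of their minimum over $\sigma^\top K_0$.

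Start the deficit at $y+1$. Use $U=Dk_0$ until
$$\tau:=\inf\{t:D(t)\ge e^{r(T-t)}/n\}\wedge T,$$
and use $U=Dk_\infty$ afterwards. The deficit solves a linear equation with bounded coefficients, so it is positive and the portfolio belongs to $\mathcal A_T$. On $[0,\tau]$, the process $e^{(\lambda-2\varepsilon)t+h_0}D^p$ is a supermartingale.

On $\{\tau<T\}$ we have $D(\tau)^{p-2}\ge n^{2-p}e^{r(p-2)(T-\tau)}$. Hence, by (5.2),
$$\mathrm E[D(T)^2\mid\mathcal F_\tau]\le Ce^{-(\Lambda_\infty-\varepsilon)(T-\tau)}D(\tau)^2\le Ce^{-(\lambda-2\varepsilon)(T-\tau)}D(\tau)^p.$$
On $\{\tau=T\}$ we have $((D(T)-1)^+)^2\le D(T)^p$. Since $D-1$ is the deficit started at $y$, it follows that
$$V_T(y)\le C\,\mathrm E\big[e^{-(\lambda-2\varepsilon)(T-\tau)}D(\tau)^p\big]\le C(1+y)^pe^{-(\lambda-2\varepsilon)T}.$$

Now suppose that $r=0$. Using $U=Dk_\infty$ throughout gives $V_T(y)\le Cy^2e^{-(\Lambda_\infty-\varepsilon)T}$. For a second bound, let $h$ be an $\varepsilon$-corrector for $(K_0,1)$. Take $n$ and $k$ from Lemma 2.1(ii), with $k$ sufficiently close to $\Pi_0(\theta+\zeta)$, and use $U=k/n$. The drift of $M:=\exp(ct+h+nD)$ is
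$$M\big\{c+\dot h+\tfrac12\|\zeta\|^2-k^\top(\theta+\zeta)+\tfrac12\|k\|^2\big\}\le M\{c-\Lambda_0(1)+2\varepsilon\}.$$
Since $(D^+)^2\le e^{nD}$, we get $V_T(y)\le Ce^{ny}e^{-(\Lambda_0(1)-2\varepsilon)T}$. Take the better of the two bounds. ∎

We can now state the main result of this section.

**Proposition 5.1.** *Suppose that Conditions 2.1 and 3.1 hold, and that the number $\lambda$ in (5.1) is positive. Let $m>0$. Then an efficient portfolio exists for all large $T$, and*
$$\lim_{T\to\infty}\frac1T\log v_T(m)=-\lambda.$$
*If $r>0$, then, more generally,*
$$\lim_{T\to\infty}\frac1T\log v_T(me^{\alpha T})=\bar p\alpha-\lambda\qquad\text{for }0\le\alpha<r.$$

*Proof.* Put $m_T:=me^{\alpha T}$, taking $\alpha=0$ if $r=0$. The lower bounds follow from $v_T(m_T)\ge V_T(m_T)$ and Lemma 5.1. There we take $p=\bar p$ if $r>0$, and optimize over $p$ after passing to the limit if $r=0$.

For the upper bounds, apply Lemma 5.2 with $y=2m_T$ and small $\varepsilon$. It gives $V_T(2m_T)<m_T^2$ for large $T$. For $r=0$ this is because $\lambda>0$. For $r>0$ it is because
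$$\lambda-(\bar p-2)\alpha=\Lambda_\infty+(\bar p-2)(r-\alpha)>0.$$
Lemma 4.1 then gives existence and $v_T(m_T)\le V_T(2m_T)$. ∎

**Remark 5.1.** Dilating $K$ changes neither cone, so $\lambda$ does not depend on the size of the limits. If $K$ is a cone, then $\lambda=\Lambda_0(2)$, the Rényi rate of order two. If $K$ is bounded and $r=0$, then $\lambda=\Lambda_0(1)$, the relative entropy rate.

**Example 5.1.** Let the parameters be constant, with $\rho_0>0$. For $r>0$, Example 3.1 and (5.2) give
$$\lambda-\tfrac12\rho_0^2=\frac{\rho_0^2}{2(\bar p-1)},\qquad\lambda-\rho_\infty^2+r=r(\bar p-1).$$
Both quantities are positive, so $\lambda$ is the larger root of (1.2). The same is true for $r=0$. In particular, at zero interest, intersecting a cone with a ball about the origin, of any radius, halves the rate.

For a second illustration take $r=0$, $\sigma=I$, $\theta_1,\theta_2>0$, and $K=[0,L]\times[0,\infty)$. Then
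$$\lambda=\max\{\tfrac12(\theta_1^2+\theta_2^2),\ \theta_2^2\}.$$
The capped stock improves the rate if and only if it is better than the uncapped one.

## 6. Finer asymptotics for constant parameters

Put $\theta^0:=\Pi_0\theta$ and $\theta^\infty:=\Pi_\infty\theta$. In this section we assume the following.

**Condition 6.1.** *The parameters $\theta$ and $\sigma$ are constant, and $\rho_\infty<\rho_0$. There are constants $s_0,B>0$ such that*
$$s_0\theta^0/\rho_0\in\sigma^\top K\qquad\text{and}\qquad u^\top\theta\le\rho_\infty\|u\|+B\quad\text{for all }u\in\sigma^\top K.$$

**Remark 6.1.** Such constants exist for every polyhedron $K$. Indeed, $\bigcup_n nK$ is then closed, and $K$ is the sum of a polytope and $K_\infty$. They also exist for every bounded neighbourhood of the origin. The excluded case $\rho_\infty=\rho_0>0$ is already understood, since $K$ then lies between two cones with the same frontier (1.1).

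We begin with a lower bound at zero interest which needs no polynomial factor in $T$.

**Lemma 6.1.** *Let $r=0$, and put $c:=\max\{1,(2B+\rho_\infty^2)/(\rho_0^2-\rho_\infty^2)\}$. Let $p>2$ satisfy $\mu:=p'\rho_0^2/2\ge\rho_\infty^2$, and put $A:=c(p-1)$. Then*
$$V_T(y)\ge (y/A)^p\,e^{-\mu T}\qquad\text{for }0\le y\le A.$$

*Proof.* Write $q=p'$. Define $\chi=0$ on $(-\infty,0]$. For $y>0$, define $\chi'(y)=\xi$, where $\xi>0$ solves
$$y=A\xi^{q-1}+(\xi-1)^+.$$
Since $dy/d\xi=c\xi^{q-2}+1_{\{\xi>1\}}\ge1$, we have $0\le\chi''\le1$ and $\chi(y)\le(y^+)^2/2$. Moreover, for $y>0$,
$$\chi=\tfrac cq\xi^q+\tfrac12(\xi^2-1)^+,\qquad\frac{(\chi')^2}{\chi''}=c\xi^q+\xi^21_{\{\xi>1\}}.$$

We claim that $\mu\chi-\chi'u^\top\theta+\frac12\chi''\|u\|^2\ge0$ for all $u\in\sigma^\top K$. If $\xi\le1$, use $u^\top\theta\le\rho_0\|u\|$ and minimize over $\|u\|$. This gives the lower bound $\mu\chi-\frac12\rho_0^2c\xi^q=0$. If $\xi>1$, use $u^\top\theta\le\rho_\infty\|u\|+B$ and $\mu\ge\rho_\infty^2$. This gives the lower bound
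$$\tfrac c2(\rho_0^2-\rho_\infty^2)\xi^q-B\xi-\tfrac12\rho_\infty^2\ge0.$$

Thus $e^{\mu t}\chi(D)$ is a submartingale, and $V_T(y)\ge2e^{-\mu T}\chi(y)$. For $y\le A$ we have $2\chi(y)=(2A/p)(y/A)^p$, and $2A/p\ge1$. ∎

### 6.1. The power-law phase

Suppose that $r>0$, or that $r=0$ and $2\rho_\infty^2>\rho_0^2$. In either case there is a unique $p\in(2,\infty)$ such that
$$\tfrac12p'\rho_0^2=\rho_\infty^2+r(p-2)=\lambda.\tag{6.1}$$
Fix this $p$, and put
$$k:=\frac{\theta^0}{p-1},\qquad z_0:=\frac{(p-1)s_0}{\rho_0}.$$
By (2.1) and (6.1), on $\{D>0\}$ the drift of $e^{\lambda t}D^p$ is at least
$$\tfrac12p(p-1)\,e^{\lambda t}D^{p-2}\|U-Dk\|^2.\tag{6.2}$$

For $z>0$, define
$$w(T,z):=e^{(\rho_\infty^2-2r)T}V_T(e^{rT}z)=e^{\rho_\infty^2T}\inf_{\pi\in\mathcal A_T}\mathrm E\Big[\Big(\Big(z-\int_0^Te^{-rt}\pi^\top\sigma\,dR\Big)^{+}\Big)^2\Big].$$
By (6.1), we can also write
$$V_s(ze^{rs})=e^{-\lambda s}(ze^{rs})^p\,\frac{w(s,z)}{z^p}.\tag{6.3}$$

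**Lemma 6.2.** *The function $(T,y)\mapsto V_T(y)$ is continuous. As $T\to\infty$, $w(T,z)$ decreases to a limit $\bar w(z)\le z^2$, and $\bar w(z)>0$ for all large $z$.*

*Proof.* Let $Y(t):=z-\int_0^te^{-rs}\pi^\top\sigma\,dR$. For every portfolio, $e^{\rho_0^2t}(Y^+)^2$ is a submartingale. If we use $e^{-rt}\sigma^\top\pi=Y^+\theta^\infty$ from time $T$ onwards, then $e^{\rho_\infty^2t}(Y^+)^2$ is a martingale from that time. Hence, for $s>0$,
$$e^{-(\rho_0^2-\rho_\infty^2)s}w(T,z)\le w(T+s,z)\le w(T,z).$$
Also, $w(0,z)=z^2$, and $\sqrt{V_T}$ is $1$-Lipschitz. This proves everything except positivity.

If $r>0$, Step I of the proof of Lemma 5.1 applies with $h=0$, $\varepsilon=0$, and the constant $B$ of Condition 6.1. It gives $w(T,z)\ge((z-B/r)^+)^2$. If $r=0$, Lemma 6.1 with $\mu=\rho_\infty^2$ gives $w(T,A)\ge1$, and $w(T,\cdot)$ is nondecreasing. ∎

We shall use the dynamic programming principle (see, for example, [2]) in the following form. For $\pi\in\mathcal A_T$ and a stopping time $\tau\le T$ with $D(\tau)$ bounded,
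$$V_T(y)\le\mathrm E[V_{T-\tau}(D(\tau))]\le\mathrm E[(D(T)^+)^2].\tag{6.4}$$
For finitely-valued $\tau$, the right inequality follows by conditioning on $\mathcal F_\tau$. The left one follows by pasting nearly optimal portfolios over a fine partition of the values of $D(\tau)$. A general $\tau$ is approximated from above, using the continuity in Lemma 6.2.

Put $\kappa(z):=\bar w(z)/z^p$.

**Lemma 6.3.** *Let $0<y\le ze^{rT}$ and $\pi\in\mathcal A_T$. Let $\tau$ be the first time at which $D(t)\notin(0,ze^{r(T-t)})$, truncated at $T$. Then*
$$e^{\lambda T}\mathrm E[(D(T)^+)^2]\ge\kappa(z)\Big\{y^p+\tfrac12p(p-1)\,\mathrm E\int_0^\tau e^{\lambda t}D^{p-2}\|U-Dk\|^2dt\Big\}.\tag{6.5}$$
*Moreover, $\kappa(z)>0$ for all $z>0$.*

*Proof.* We claim that
$$V_{T-\tau}(D(\tau))\ge\kappa(z)e^{-\lambda(T-\tau)}D(\tau)^p.$$
This is trivial if $D(\tau)=0$, and it follows from (6.3) at the upper boundary. In the remaining case, $\tau=T$ and $0<D(T)<z$, so that $D(T)^2\ge z^{2-p}D(T)^p\ge\kappa(z)D(T)^p$. Now (6.4) and (6.2) give (6.5).

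Take $y=z_1e^{rT}$ with $z_1\le z$. By (6.5) and (6.3), $w(T,z_1)\ge\kappa(z)z_1^p$. Hence $\kappa(\cdot)$ is nonincreasing, and it is positive by Lemma 6.2. ∎

**Proposition 6.1.** *Suppose that Conditions 2.1 and 6.1 hold, and that either $r>0$, or $r=0$ and $2\rho_\infty^2>\rho_0^2$. Let $p$ and $\lambda$ be given by (6.1), and put $\kappa:=\kappa(z_0)\in(0,\infty)$. Then*
$$\lim_{T\to\infty}e^{\lambda T}v_T(m)=\kappa\,m^p.$$
*This holds for every $m>0$ if $r>0$, and for $0<m<z_0$ if $r=0$.*

*Proof.* By Lemma 4.1, it suffices to prove that $e^{\lambda T}V_T(y)\to\kappa y^p$ for $y$ in the stated range, and then to let $y\downarrow m$. The lower bound is (6.5) with $z=z_0$.

For the upper bound, fix $\delta>0$ such that $y+\delta<z_0e^{rT}$ for all large $T$. Let
$$d\hat D=-\hat D\,k^\top dR,\qquad\hat D(0)=y+\delta,$$
and put $\tau:=\inf\{t:\hat D(t)\ge z_0e^{r(T-t)}\}\wedge T$. Use $U=\hat Dk$ on $[0,\tau]$. This is permitted, since $\|U\|\le s_0e^{r(T-t)}$ there, and it gives $D=\hat D-\delta$.

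The process $e^{\lambda t}\hat D^p/(y+\delta)^p$ is the stochastic exponential of $-pk^\top W$. Let $\hat{\mathrm P}$ be the measure it defines on $\mathcal F_T$. We bound the middle term of (6.4) by using (6.3) on $\{\tau<T\}$, and the inequality $((\hat D-\delta)^+)^2\le\delta^{2-p}\hat D^p$ on $\{\tau=T\}$. This gives
$$e^{\lambda T}V_T(y)\le(y+\delta)^p\,\hat{\mathrm E}\big[z_0^{-p}w(T-\tau,z_0)1_{\{\tau<T\}}+\delta^{2-p}1_{\{\tau=T\}}\big].$$

Under $\hat{\mathrm P}$, the process $rt+\log\hat D(t)$ is a nondegenerate Brownian motion with drift $r+\frac12\|k\|^2$. The time $\tau$ is its passage time to the level $rT+\log z_0$, truncated at $T$. By the law of large numbers,
$$\frac\tau T\to\frac{r}{r+\frac12\|k\|^2}<1$$
in $\hat{\mathrm P}$-probability. The last expectation therefore tends to $\kappa$, by Lemma 6.2 and bounded convergence. Let $\delta\downarrow0$. ∎

The integral term in (6.5) also identifies the limiting portfolio.

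**Proposition 6.2.** *Suppose that Conditions 2.1 and 6.1 hold, with $r>0$, and fix $m>0$. For large $T$, let $U_T$ be the exposure of an efficient portfolio, and let $D_T$ be its deficit started at $m$. Let $d\bar D=-\bar Dk^\top dR$ with $\bar D(0)=m$. Then, for every $t_0>0$,*
$$\sup_{t\le t_0}|D_T-\bar D|+\int_0^{t_0}\Big\|U_T-\frac{\theta^0}{p-1}\bar D\Big\|^2dt\to0\qquad\text{in probability as }T\to\infty.$$

*Proof.* We have $\mathrm E[(D_T(T)^+)^2]\le v_T(m)$. By Proposition 6.1, the integral term in (6.5), with $z=z_0$ and $y=m$, tends to zero.

Fix $n$ with $m\in(2/n,n/2)$. Let $\tau_{T,n}$ be the exit time of $D_T$ from $(1/n,n)$, truncated at $t_0$. For large $T$ it precedes the stopping time in (6.5), so that
$$\mathrm E\int_0^{\tau_{T,n}}\|U_T-D_Tk\|^2dt\to0.$$
Since
$$d(D_T-\bar D)=-[(D_T-\bar D)k+(U_T-D_Tk)]^\top dR,$$
the Doob and Gronwall inequalities give $\mathrm E[\sup_{t\le\tau_{T,n}}|D_T-\bar D|^2]\to0$. Consequently, $\limsup_T\mathrm P(\tau_{T,n}<t_0)$ is at most the probability that $\bar D$ leaves $(2/n,n/2)$ by time $t_0$. This probability tends to zero as $n\to\infty$, and the result follows. ∎

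**Remark 6.2.** For the cone $K_0$, the efficient rule of [10, Example 6.2] is $U=D\theta^0$, with an initial deficit tending to $m$. The limits thus divide the multiplier by $p-1$. They do so although the actual holdings on $[0,t_0]$ are of order $e^{-rT}$ in probability. The reason is that the variance is carried by rare paths on which the deficit later grows until the limits are reached.

The convergence is not uniform in the size of the limits. Replacing $K$ by $LK$ multiplies $\kappa$ by $L^{2-p}$, so comparison with (1.1) shows that a horizon at least of order $\log L$ is needed before the power law applies.

**Example 6.1.** For one stock the constant $\kappa$ is explicit. Let $N=1$, let $\theta,\sigma,r>0$, and let $K$ be a closed interval containing $0$ with upper endpoint $L\in(0,\infty)$. Then $\rho_0=\theta$, $\rho_\infty=0$, and we take $s_0=\sigma L$. Equation (6.1) becomes
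$$p\theta^2=2r(p-1)(p-2).$$
Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and put
$$\Delta:=\sqrt{p(p-1)(p-2)},\qquad x_*:=\frac{(4-p)(p-1)}{\Delta},\qquad\omega_p:=\Big[1+\frac{(p-2)^2\,\bar\Phi(x_*)}{\Delta\,\varphi(x_*)}\Big]^{-1}.$$
We claim that
$$\kappa=\frac{2\omega_p}{p(p-1)}\,z_0^{2-p}.\tag{6.6}$$

To prove this, put $\varsigma:=s_0/\sqrt{2r}$ and $x:=(z-s_0\theta/r)/\varsigma$. Since $\theta=\sqrt{2r}\,\Delta/p$, the point $z=z_0$ corresponds to $x=x_*$. For $z\le z_0$, let $g(z)$ be $(z^+)^p$ times the right-hand side of (6.6). For $z>z_0$, let $g(z):=\varsigma^2G(x)$, where
$$G(x):=x^2+1-\frac{1-\omega_p}{\bar\Phi(x_*)}\big[(x^2+1)\bar\Phi(x)-x\varphi(x)\big].$$
Direct differentiation gives
$$G''+xG'-2G=0,\qquad G''(x_*)=2\omega_p,\qquad\frac{G'(x_*)}{G''(x_*)}=\frac p\Delta,$$
and $2\omega_p\le G''\le2$ on $[x_*,\infty)$. The first two derivatives of $g$ therefore match at $z_0$. The values match too, because both pieces satisfy $\frac12s_0^2g''+(rz-s_0\theta)g'=2rg$ at that point.

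The ratio $J:=G'/G''$ satisfies $J'=1-J(J-x)$. Whenever $J=p/\Delta$ and $x\ge x_*$, we have $J'\ge1/(p-1)>0$. Hence $J\ge p/\Delta$ on $[x_*,\infty)$, which means that $\theta g'/g''\ge s_0$ on $[z_0,\infty)$. It follows that $g$ is a $C^2$ solution of
$$\min_{u\in\sigma K}\{\tfrac12u^2g''-u\theta g'\}+rzg'-2rg=0,$$
with the Lipschitz minimizer $u=\min\{\theta z^+/(p-1),s_0\}$.

Put $\check D(t):=e^{-r(T-t)}D(t)$, started at $z$. By Itô's formula, $e^{-2rt}g(\check D)$ is a submartingale for every portfolio, and a martingale under this feedback. Thus
$$g(z)=\min_\pi\mathrm E[e^{-2rT}g(\check D(T))],\qquad w(T,z)=\inf_\pi\mathrm E[e^{-2rT}(\check D(T)^+)^2].$$
The function $\sqrt{g(z)}-z^+$ is bounded, so Minkowski's inequality gives $|\sqrt{w(T,z)}-\sqrt{g(z)}|\le Ce^{-rT}$. Hence $\bar w=g$, which proves (6.6).

For instance, $\theta=0.3$ and $r=0.03$ give $p=4$ and
$$v_T(m)\sim\frac{m^4\,e^{-0.06T}}{600\,(1+\sqrt{\pi/3})\,\sigma^2L^2}.$$
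Without the cap, $v_T(m)\sim m^2e^{-0.09T}$. The capped investor's limiting multiplier is one third of the uncapped one, for every $L$.

### 6.2. The remaining phase

It remains to treat $r=0$ and $2\rho_\infty^2\le\rho_0^2$, where (6.1) has no solution. This case includes every bounded polyhedron with $\rho_0>0$ at zero interest.

**Proposition 6.3.** *Suppose that Conditions 2.1 and 6.1 hold, with $r=0$ and $2\rho_\infty^2\le\rho_0^2$. Then, for every $m>0$,*
$$\log v_T(m)=-\tfrac12\rho_0^2T-(1+o(1))\,\rho_0\sqrt{T\log T}\qquad\text{as }T\to\infty.$$

*Proof.* By Lemma 4.1, it suffices to prove the expansion for $V_T(y)$ with $y>0$ fixed. Lemma 6.1 now applies to every $p>2$. For $p$ large it gives
$$\log V_T(y)\ge-\tfrac12\rho_0^2T-\frac{\rho_0^2T}{2(p-1)}-p\log\frac{c(p-1)}{y}.$$
Choose $p=1+\rho_0\sqrt{T/\log T}$. Each of the last two terms is then asymptotic to $-\frac12\rho_0\sqrt{T\log T}$, which proves the lower bound.

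For the upper bound we replicate a short position in a put. Let $\nu:=\theta^0/\rho_0$ and $S(t):=\rho_0t+\nu^\top W(t)$, so that $dS=\nu^\top dR$. Fix $\varepsilon\in(0,1)$, put $a:=\sqrt{(1-\varepsilon)T\log T}$, and let $\mathcal Z$ be a standard normal variable. Define
$$f(t,x):=s_0\,\mathrm E\big[(\sqrt{T-t}\,\mathcal Z-a-x)^+\big].$$
Then $f_t+\frac12f_{xx}=0$ and $-s_0\le f_x\le0$. The exposure $U=-f_x(t,S)\nu$ is therefore permitted, and Itô's formula gives
$$D(T)=y-f(0,0)+s_0(-a-S(T))^+.$$
Since $\mathrm E[(\mathcal Z-x)^+]\sim\varphi(x)/x^2$ as $x\to\infty$, we have
$$f(0,0)\sim\frac{s_0T^{\varepsilon/2}}{\sqrt{2\pi}\,(1-\varepsilon)\log T}\to\infty.$$
For large $T$, therefore, $D(T)\le s_0(-a-S(T))^+$. Using $\mathrm E[((\mathcal Z-x)^+)^2]\le e^{-x^2/2}$ for $x\ge0$, we obtain
$$V_T(y)\le s_0^2T\exp\Big(-\frac{(\rho_0T+a)^2}{2T}\Big)\le s_0^2T\,e^{-\rho_0^2T/2-\rho_0a}.$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

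## References

[1] BIAN, B. AND ZHENG, H. (2019). Turnpike property and convergence rate for an investment and consumption model. *Math. Financ. Econom.* **13**, 227–251.

[2] BOUCHARD, B. AND TOUZI, N. (2011). Weak dynamic programming principle for viscosity solutions. *SIAM J. Control Optimization* **49**, 948–962.

[3] CZICHOWSKY, C. AND SCHWEIZER, M. (2013). Cone-constrained continuous-time Markowitz problems. *Ann. Appl. Prob.* **23**, 764–810.

[4] DU, K. AND NEUFELD, A. (2013). A note on asymptotic exponential arbitrage with exponentially decaying failure probability. *J. Appl. Prob.* **50**, 801–809.

[5] FÖLLMER, H. AND SCHACHERMAYER, W. (2008). Asymptotic arbitrage and large deviations. *Math. Financ. Econom.* **1**, 213–249.

[6] GAIER, J., GRANDITS, P. AND SCHACHERMAYER, W. (2003). Asymptotic ruin probabilities and optimal investment. *Ann. Appl. Prob.* **13**, 1054–1076.

[7] GUASONI, P., KARDARAS, C., ROBERTSON, S. AND XING, H. (2014). Abstract, classic, and explicit turnpikes. *Finance Stoch.* **18**, 75–114.

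[8] GUASONI, P. AND ROBERTSON, S. (2012). Portfolios and risk premia for the long run. *Ann. Appl. Prob.* **22**, 239–284.

[9] HU, Y. AND ZHOU, X. Y. (2005). Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optimization* **44**, 444–466.

[10] LABBÉ, C. AND HEUNIS, A. J. (2007). Convex duality in constrained mean-variance portfolio optimization. *Adv. Appl. Prob.* **39**, 77–104.

[11] LI, X. AND XU, Z. Q. (2016). Continuous-time Markowitz's model with constraints on wealth and portfolio. *Operat. Res. Lett.* **44**, 729–736.

[12] LI, Y. AND ZHENG, H. (2018). Constrained quadratic risk minimization via forward and backward stochastic differential equations. *SIAM J. Control Optimization* **56**, 1130–1153.

[13] LI, X., ZHOU, X. Y. AND LIM, A. E. B. (2002). Dynamic mean-variance portfolio selection with no-shorting constraints. *SIAM J. Control Optimization* **40**, 1540–1555.

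[14] LIANG, G. AND ZARIPHOPOULOU, T. (2017). Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE. *SIAM J. Financial Math.* **8**, 344–372.

[15] YOUNG, V. R. (2004). Optimal investment strategy to minimize the probability of lifetime ruin. *N. Amer. Actuarial J.* **8**, 106–126.
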